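# How Large Can the Eigenvalue Bound Be? A Sharp Threshold for Nonconvex Estimation of Multiple Matrix Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonconvex penalized likelihood estimators of Gaussian graphs are often defined under a bound $R$ on the largest eigenvalue of the precision matrix. Existing theory takes $R$ small enough to make the problem convex, whereas in practice $R$ is set to a large value. In this article, we determine how large it may be. For one graph with $p$ nodes, $N$ degrees of freedom and the minimax concave penalty with parameters $(\lambda,a)$, the threshold is $(N/p)^2\exp(aN\lambda^2)$, up to a factor $p^{o(1)}$. Below it, every global minimizer is accurate and, for sufficiently sparse graphs, does not depend on $R$. Above it, every global minimizer has order $Np$ edges, and almost all of its eigenvalues equal $R^{1-o(1)}$. We obtain the threshold and the limiting number of edges for multiple graphs, with unknown temporal dependence and with a sparsity penalty and a group penalty acting together.

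**Key Words:** Gaussian graphical model; Global minimizer; Matrix normal distribution; Nonconvex penalization; Phase transition; Spectral constraint.

## 1 Introduction

Zhu and Li (2018) estimate several spatial graphs from matrix-valued data by minimizing a negative log likelihood plus two bounded nonconvex penalties, subject to $\lambda_{\max}(\Omega_k)\le R$. Their theorems take $R=\sqrt{2a}$, a choice made to obtain convexity. In applications they leave $R$ untuned, and report that any reasonably large value serves. Some bound is necessary, because with a singular sample correlation matrix and a bounded penalty the criterion is unbounded below. This raises the question of where "reasonably large" ends.

We answer the question for global minimizers. The admissible range of $R$ is polynomial in $p$, far beyond the convex range, and it ends abruptly. On the deviance scale, a spurious edge in a dense graph can earn $\log R$ through the choice of its value, and a further $2\log(p/N)$ through the choice of its position. The estimator breaks down exactly when the sum exceeds the penalty for an edge.

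Earlier results do not reach this range. Loh and Wainwright (2017), like Zhu and Li, tie the spectral bound to the curvature of the penalty. Lam and Fan (2009) and Fan et al. (2014) study particular local solutions. Zhang and Zhang (2012) treat global solutions in linear regression, where the loss is bounded below. Analyses of $\ell_0$-penalized graph likelihoods restrict the number of edges or the degrees of the candidate graphs (Foygel and Drton, 2010; van de Geer and Bühlmann, 2013). Our search is over all graphs. Work on maximum likelihood thresholds (Uhler, 2012; Bernstein et al., 2024) asks when the likelihood of a given graph is unbounded. Here $R$ is finite and the graph is chosen from the data, and that choice produces the factor $(N/p)^2$. To our knowledge, no threshold for $R$ has been obtained before, even for one graph with independent observations.

The proofs adapt several known ideas. The upper bound on the likelihood uses the square-root economy in approximating convex sets (Bronshtein and Ivanov, 1975), in the parametrization of Minty (1962). The matching construction starts from sparse regression codes (Venkataramanan et al., 2014) and a soft-covering calculation (Wyner, 1975; Reeves et al., 2019). It then uses the transportation inequality of Marton (1986), and an iteration modeled on the golfing scheme of Gross (2011).

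Section 2 gives the model, Section 3 the results, and Section 4 a discussion. The proofs are in the Appendix.

## 2 Model

### 2.1 Penalized optimization

Each of $K$ independent groups supplies $n\ge2$ independent $p\times q$ matrices from $N(M_k,\Sigma_{kS}\otimes\Sigma_{kT})$. Put $N=(n-1)q$. Let $\Gamma_k$ be the correlation matrix of $\Sigma_{kS}$, and let $\Omega_k^0=\Gamma_k^{-1}$. Let $\widehat\Gamma_k$ be the matrix $\sum_i(\boldsymbol X_{ki}-\bar{\boldsymbol X}_k)(\boldsymbol X_{ki}-\bar{\boldsymbol X}_k)^T$, rescaled to have unit diagonal. After division by $n$, the criterion of Zhu and Li is

$$
F(\Omega)=\sum_{k=1}^K\{\operatorname{tr}(\widehat\Gamma_k\Omega_k)-\log\det\Omega_k\}+\sum_{k=1}^K\sum_{i\ne j}p_{\lambda_1}(|\omega_{kij}|)+\sum_{i\ne j}p_{\lambda_2}\Big(\sqrt{\textstyle\sum_k\omega_{kij}^2}\Big).\tag{1}
$$

It is minimized over $0\prec\Omega_k\preceq RI$. Let $s$ be the total number of edges in the $K$ true graphs. We let $p\to\infty$ with $K$ fixed, under the following assumptions.

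**(A1)** The eigenvalues of every $\Gamma_k$ and $\Sigma_{kT}$ lie in $[c_0^{-1},c_0]$ for a constant $c_0$.

**(A2)** $N/\log p\to\infty$, $\log N/\log p\to\alpha\in[0,1)$, and $s=o(Np)$.

**(A3)** Both penalties are nondecreasing, lower semicontinuous, zero at the origin, and constant on $[\theta,\infty)$ for some $\theta=\theta_p>0$. The limits
$$\tau_l=\lim 2Np_{\lambda_l}(\theta)/\log p,\qquad l=1,2,$$
exist and are finite. For a sufficiently large constant $C_*=C_*(c_0,K)$, we have $\tau_1\ge C_*$ and $p_{\lambda_1}(x)\ge C_*x\sqrt{\log p/N}$ on $[0,\theta]$.

Assumption (A3) describes the usual tuning. It holds for the minimax concave penalty with fixed $a\ge1$, with $\lambda_1$ a large multiple of $\sqrt{\log p/N}$, and with $\lambda_2/\lambda_1\in[0,1]$ fixed. In that case $\tau_l=aN\lambda_l^2/\log p$. It also covers the SCAD, truncated $\ell_1$ and $\ell_0$ penalties. No incoherence, degree or minimum signal condition is imposed.

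### 2.2 The critical exponent

Define
$$
\gamma=2(1-\alpha),\qquad r^*=\tau_1+\min\Big\{\tau_2-\gamma,\ \frac{\tau_2-\gamma}{K}\Big\}.\tag{2}
$$
For a minimizer $\widehat\Omega$, call $(k,\{i,j\})$ a *saturated edge* if $i\neq j$ and $|\widehat\omega_{kij}|\ge\theta$. Let $m$ be the number of saturated edges. Let $\bar m$ be the number of pairs $\{i,j\}$ saturated in at least one group, so that $\bar m\le m\le K\bar m$.

## 3 Asymptotics### 3.1 Below the threshold

Write $\sigma_i(\cdot)$ for singular values.

**Theorem 1.** *Assume (A1)–(A3), and fix $0<r<r^*$. There is a constant $C$ such that, with probability tending to one, the following hold for every $R\in[2c_0,p^r]$ and every global minimizer of (1).*

*(a) We have $m\le Cs$ and*
$$\sum_{k,i}\min\{1,\sigma_i^2(\widehat\Omega_k-\Omega_k^0)\}\le Cs\log p/N.$$

*(b) If $s=o(N^2)$, then $\lambda_{\max}(\widehat\Omega_k)\le p^3$ for all $k$. The set of global minimizers is therefore the same for all $R\in[p^3,p^r]$.*

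*(c) If $s\log p=o(N)$, then $\sum_k\|\widehat\Omega_k-\Omega_k^0\|_F^2\le Cs\log p/N$. The set of global minimizers is then the same for all $R\in[2c_0,p^r]$.*

This theorem makes the insensitivity to $R$ exact. The rate in (c) is the one that Rothman et al. (2008) obtained for the convex penalty. In the setting of (c), any oracle property of the global minimizer at a fixed bound $R\ge2c_0$ extends to all $R\le p^r$. When $s=0$, the estimator is exactly the identity.

### 3.2 Above the threshold

Put $\varrho_x=(x\tau_1+\tau_2)/(xr+\gamma)$ and $\varrho=\min(\varrho_1,\varrho_K)$. Then $r>r^*$ if and only if $\varrho<1$.

**Theorem 2.** *Assume (A1)–(A3), and let $R=p^r$ with $r>r^*$ fixed. In probability, uniformly over the global minimizers of (1),*
$$
\frac{F(\widehat\Omega)}{Kp\log R}\to\varrho-1,\qquad
\frac{\sum_k\log\det\widehat\Omega_k}{Kp\log R}\to1,\qquad
\frac{rm+\gamma\bar m}{rKNp}\to1.
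$$
*Set $J=1$ if $\tau_2r<\gamma\tau_1$, and $J=K$ if $\tau_2r>\gamma\tau_1$. In either case,*
$$
\frac m{\bar m}\to J,\qquad \frac{m}{KNp}\to\frac{Jr}{Jr+\gamma}.
$$

We make three remarks. First, the transition is discontinuous. The number of saturated edges jumps from $O(s)$ to a positive multiple of $Np$. Since no eigenvalue exceeds $R$, the second limit forces all but $o(p)$ of them to equal $R^{1-o(1)}$.

Second, the threshold $p^{r^*}$ depends on neither the true graphs nor the temporal covariances. In particular, temporal correlation does not replace $N$ by a smaller effective sample size.

Third, a weak group penalty creates a second transition. Suppose $K\ge2$ and $0<\tau_2<\gamma$. For $r^*<r<\gamma\tau_1/\tau_2$, the $K$ saturated graphs are asymptotically disjoint. For larger $r$, they are asymptotically identical. The bound $R$ alone thus decides whether the fit shows widespread differences or widespread agreement between the groups, and both findings are spurious.

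## 4 Discussion

A spectral bound is a statistical tuning parameter, with a wide range of harmless values and a sharp end to that range. The results concern global minimizers, so they bear most directly on exact combinatorial solvers. They do not say whether a local algorithm will find the dense solutions.

We have assumed equal group sizes and have not optimized $C_*$. The case of a group penalty alone is not covered, nor is the range $N\ge p^{1-o(1)}$. The numerical studies of Zhu and Li have $N>p$, so Theorem 2 does not conflict with their experience.

# Appendix

## A Technical lemmas

Constants $c,C$ may change from line to line, and inequalities are asserted for large $p$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

Removing the mean and diagonalizing $\Sigma_{kT}$ gives $\widehat\Gamma_k=D_k^{-1/2}S_kD_k^{-1/2}$, where $D_k=\operatorname{Diag}(S_k)$ and
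$$
S_k=\sum_{t=1}^Nw_{kt}x_{kt}x_{kt}^T,\qquad \sum_tw_{kt}=1,\qquad c_0^{-2}\le Nw_{kt}\le c_0^2.
$$
The $x_{kt}\sim N(0,\Gamma_k)$ are independent, and $X_k$ is the $p\times N$ matrix with these columns. Put $k_0=\lfloor N/100\rfloor$ and $\lambda_0=C_0\sqrt{\log p/N}$, with $C_0=C_0(c_0)$ large.

**Lemma 1.** *The following event $\mathcal E$ has probability tending to one. All entries of $S_k-\Gamma_k$ and $\widehat\Gamma_k-\Gamma_k$ are at most $\lambda_0$ in absolute value. Moreover, $u^T\widehat\Gamma_ku\ge p^{-1/8}\|u\|^2$ for every $u$ with at most $k_0$ nonzero entries.*

**Proof.** The entrywise bounds follow from Bernstein's inequality. For a fixed unit vector, $u^TS_ku$ dominates $c\chi_N^2/N$, so $\mathbb P(u^TS_ku\le t^2)\le(Ct)^N$. Take $t=p^{-1/20}$. The $k_0$-sparse unit vectors have a $(t/p)$-net of size at most $(3p^2/t)^{k_0}$, and $(3p^2/t)^{k_0}(Ct)^N\to0$. Since $\|S_k\|\le2p$, we obtain $u^TS_ku\ge t^2/4$ for all such vectors. Rescaling by $D_k$ finishes the proof. □

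**Lemma 2.** *Let $\phi$ be a closed proper convex function on $\mathbb R^d$, with domain in $\{\|x\|\le a\}$. For $b,e>0$, there is a set $\mathcal N\subset\operatorname{dom}\phi$ of size at most $(1+2\sqrt{ab/e})^d$ such that, whenever $\|z\|\le b$,*
$$\min_{x\in\mathcal N}\{\langle z,x\rangle+\phi(x)\}\le\min_x\{\langle z,x\rangle+\phi(x)\}+e.$$

**Proof.** Let $t=a/b$. Take a $2\sqrt{te}$-net of the ball of radius $2a$; it can be chosen of the stated size. For each net point $y'$, put into $\mathcal N$ the minimizer $x'$ of $\phi(\cdot)+\|\cdot-y'\|^2/(2t)$.

Given $z$, let $x$ minimize $\langle z,\cdot\rangle+\phi$, and choose $y'$ nearest to $y=x-tz$. Because $(y'-x')/t\in\partial\phi(x')$,
$$
\langle z,x'-x\rangle+\phi(x')-\phi(x)\le\frac{\langle (y'-y)-(x'-x),\,x'-x\rangle}{t}\le\frac{\|y'-y\|^2}{4t}\le e.\qquad\square
$$

Let $\mathcal W(Q,P)$ be the infimum, over couplings of two laws on $\mathbb R^d$, of the expected number of unequal coordinates. Marton's inequality states that $\mathcal W(Q,P)\le\sqrt{d\,\mathrm{KL}(Q\|P)/2}$ when $P$ is a product measure. We extend it using the proximal sampler (see Chen et al., 2022).

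**Lemma 3.** *If $P$ is Gaussian and its covariance has condition number at most $\chi$, then $\mathcal W(Q,P)\le C_\chi\sqrt{d\,\mathrm{KL}(Q\|P)}$.*

**Proof.** Scale so that the covariance lies between $I$ and $\chi I$. Under $P$, write $\xi=\xi'+g/\sqrt2$, with $\xi'$ Gaussian and $g$ independent standard normal.

Set $Q_0=Q$. Given $Q_t$, draw $\xi\sim Q_t$, then $\xi'$ from $P(\cdot\mid\xi)$, and then a new $\xi$ from $P(\cdot\mid\xi')$. Call the resulting law $Q_{t+1}$, and let $\kappa_t=\mathrm{KL}(Q_t\|P)$.

By the chain rule, the conditional law of the old $\xi$ given $\xi'$ has mean divergence at most $\kappa_t$ from $P(\cdot\mid\xi')$. The latter is a product measure, so $\mathcal W(Q_t,Q_{t+1})\le\sqrt{d\kappa_t/2}$.

The squared canonical correlations of $\xi$ and $\xi'$ under $P$ are at most $1-1/(2\chi)$. An Ornstein–Uhlenbeck channel with correlation $\rho$ contracts divergence from the standard normal by $\rho^2$. With data processing, this gives $\kappa_{t+1}\le\{1-1/(2\chi)\}\kappa_t$. Now sum over $t$, noting that $\mathcal W(Q_t,P)\to0$ by Pinsker's inequality. □

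**Lemma 4.** *Let $0\preceq M\preceq I$ be $h\times h$, with $h\ge2$. Let $\Pi$ be an orthogonal projection of rank at most $N$, and let $\ell\ge1$ be an integer. There is a symmetric $M'$ with at most $C\ell hN\log h$ nonzero entries such that*
$$M\preceq M'\preceq9I,\qquad\|\Pi(M'-M)\Pi\|\le8\cdot4^{-\ell}.$$

**Proof.** By Drineas and Zouzias (2011), every $h\times h$ matrix $A$ is within spectral distance $\delta$ of a matrix with at most $C\delta^{-2}\|A\|_F^2h\log h$ nonzero entries. Hence a symmetric $A$ of rank at most $2N$ is within $\|A\|/8$ of a symmetric matrix with at most $ChN\log h$ nonzero entries.

Define $\mathcal T(A)=A-\Pi^\perp A\Pi^\perp$, which has rank at most $2N$ and norm at most $2\|A\|$. Start from $A_0=\mathcal T(M-2I)$. Let $E_t$ be a sparse approximation of $A_t$ as above, and set $A_{t+1}=\mathcal T(A_t-E_t)$. Then $\|A_t\|\le4^{1-t}$.

For $E=2I+\sum_{t<\ell}E_t$, telescoping gives $\mathcal T(E-M)=-A_\ell$. Since $\Pi^\perp A_t\Pi^\perp=0$,
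$$\Pi^\perp(E-M)\Pi^\perp\succeq\Big(1-\frac18\sum_t\|A_t\|\Big)\Pi^\perp\succeq0.$$
The matrix $M'=E+\|A_\ell\|I$ has the required properties. □

## B An upper bound on the likelihood

Here and in Sections D and E, a $K$-tuple of matrices is viewed as a block diagonal matrix on the nodes $\{1,\dots,K\}\times\{1,\dots,p\}$. Graphs have edges only within groups, and $G^0$ is the true graph. The counts $m(G)$ and $\bar m(G)$ are defined as in Section 2.2.

For $\Omega$ indexed by a node set $U$, put $L(\Omega)=\operatorname{tr}(S_{UU}\Omega)-\log\det\Omega$. Let $|\Omega|_{G^c}$ be the sum of the absolute off-diagonal entries outside $G$.

Given a graph $G$ and a node set $V$, let $G_1$ consist of the edges of $G$ inside $V$, and let $G_2=G\setminus G_1$. Write
$$v=|V|,\qquad m_1=m(G_1),\qquad\bar m_1=\bar m(G_1),\qquad m_2=m(G_2).$$
Let $U$ consist of $V$ and all endpoints of edges in $G\cup G^0$.

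**Proposition 1.** *Let $R=p^r$ with $r>0$ fixed. There is $C_1=C_1(c_0,K)$ such that the following holds with probability tending to one. For all $G$ and $V$, and all $0\prec\Omega\preceq2RI$ on $U$ whose entries outside $V\times V$ are at most $p^2$ in absolute value,*
$$
\begin{aligned}
N\{L(\Omega^0_{UU})-L(\Omega)-2\lambda_0|\Omega|_{G^c}\}\le{}&m_1\log(R\log p)+2\bar m_1\log(p/N)\\
&+C_1\{m_1+Nv+(m_2+s+1)\log p\}.
\end{aligned}\tag{3}
$$

**Proof.** We replace $\Omega$ by a member of a finite list, selected using only the data on $V$. We then bound the conditional and marginal likelihoods separately.

*Step 1: a surrogate criterion.* Let $W=U\setminus V$, so that $|W|\le2(m_2+s)$. An *index* $\iota$ specifies $V,G_2,m_1,\bar m_1$, together with a value in $p^{-6}\mathbb Z\cap[-2,2]$ for each edge of $G_2$ and each diagonal position of $W$. Counting indices shows that
$$x_\iota=C(v+m_2+s+1)\log p$$
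satisfies $\sum_\iota e^{-x_\iota}\to0$.

Fix $\iota$ and a graph $G_1$ on $V$ with the specified counts. Let $S'$ equal $S$ on $G_1$ and on the diagonal of $V$. Let it take the specified values on $G_2$ and on the diagonal of $W$, and equal $\Gamma$ elsewhere. Define
$$L'(\Omega)=\operatorname{tr}(S'\Omega)-\log\det\Omega+\lambda_0|\Omega|_{G^c}.$$
Suppose that $\mathcal E$ holds and that the specified values are the rounded entries of $S$. Then every $\Omega$ admitted in the proposition satisfies
$$L(\Omega)-N^{-1}\le L'(\Omega)\le L(\Omega)+2\lambda_0|\Omega|_{G^c}+N^{-1}.\tag{4}$$

*Step 2: the list.* Let $x$ and $z$ be the restrictions of $\Omega$ and $S$ to $G_1$ and the diagonal of $V$, with the Frobenius inner product. Minimizing $L'$ over the remaining entries of an admissible $\Omega$ gives $\langle z,x\rangle+\phi(x)$, where $\phi$ is nonrandom, closed and convex.

Put $e=v+m_1/N$. We have $\|x\|\le2R\sqrt v$ and, on $\mathcal E$,
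$$\|z\|\le c_0\sqrt v+\lambda_0\sqrt{2m_1+v}\le C\sqrt{e\log p}.$$
Apply Lemma 2 in dimension $m_1+v$, and complete each net point to a matrix attaining $\phi$. If $v=0$, a single matrix suffices.

Let $\mathcal L_\iota$ be the nonrandom list of pairs $(G_1,\Omega)$ obtained from all choices of $G_1$. The number of these choices is at most $2^{K\bar m_1}(p/N)^{\bar m_1}\exp(KNv)$, by the inequality $\binom Aj\le t^{-j}\exp(At)$ with $t=N/p$ and $A\le v^2$. Therefore
$$2\log|\mathcal L_\iota|\le m_1\log(R\log p)+2\bar m_1\log(p/N)+C(m_1+Nv).\tag{5}$$

Let $\Omega_\iota$ come from the pair in $\mathcal L_\iota$ with the smallest $L'$. It is a function of the data on $V$ alone. By (4), for the index that matches $G$, $V$ and $S$,
$$L(\Omega_\iota)\le L(\Omega)+2\lambda_0|\Omega|_{G^c}+e+2/N.\tag{6}$$

*Step 3: two tail bounds.* Write $L(\Omega)=L_{W|V}(\Omega)+L(\Theta)$, where $\Theta=\Omega_{VV}-\Omega_{VW}\Omega_{WW}^{-1}\Omega_{WV}$. Use $\Theta_\iota$ and $\Theta^0$ accordingly. Then
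$$L_{W|V}(\Omega^0_{UU})-L_{W|V}(\Omega_\iota)=2\sum_{k,t}w_{kt}\log\Lambda_{kt},$$
where $\Lambda_{kt}$ is the likelihood ratio for the $W$-coordinates of $x_{kt}$ given its $V$-coordinates.

Given the data on $V$, these ratios are independent with mean one. Hence $\mathbb E\prod\Lambda_{kt}^{Nw_{kt}/c_0^2}\le1$ by Jensen's inequality. Except with probability $e^{-x_\iota}$,
$$N\{L_{W|V}(\Omega^0_{UU})-L_{W|V}(\Omega_\iota)\}\le2c_0^2x_\iota.\tag{7}$$

For a fixed $\Theta\succ0$,
$$\mathbb E\exp\{-NL(\Theta)/2\}=\prod_{k,t}\Big\{\frac{\det\Theta_k}{\det(I+Nw_{kt}\Gamma_{k,VV}\Theta_k)}\Big\}^{1/2}\le c_0^{3Nv/2}.$$
A union bound over the list gives, except with probability $e^{-x_\iota}$,
$$-NL(\Theta_\iota)\le2\log|\mathcal L_\iota|+2x_\iota+CNv.\tag{8}$$
Finally, $L(\Theta^0)\le Cv$ on $\mathcal E$. Combining (5)–(8) and summing the exceptional probabilities proves (3). □

## C A matching construction

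**Proposition 2.** *Let $\log R/\log p\to r>0$. Fix any $J$ of the groups and a small $\eta>0$. With probability tending to one, there are matrices $0\prec\Omega_k\preceq RI$ for these groups such that*
$$\operatorname{tr}(\widehat\Gamma_k\Omega_k)-\log\det\Omega_k\le-(1-o(1))p\log R,$$
*and the union of their graphs has at most $(1+\eta+o(1))NpJr/(Jr+\gamma)$ edges.*

**Proof.** We express almost every row of $X_k$, to precision $\varepsilon=R^{-1/2}$, as a sparse combination of a small set of hub rows. The coefficient matrix must also have a small spectral norm. To achieve this, we generate synthetic rows with independent coefficients, and convert them to the observed rows with few extra edges. Lemma 4 then supplies the block on the hubs.

*Step 1: reduction.* We may assume that
$$\|\Gamma_k-I\|_F^2=o(p)\quad\text{for each }k.\tag{9}$$
To see this, note that $\|\Gamma_k-I\|_F^2\le Cp$. By averaging, some partition of the nodes into $\lceil\log p\rceil$ nearly equal blocks retains only $O(p/\log p)$ of this squared norm within blocks. All but a vanishing fraction of the blocks then satisfy (9) relative to their own size. That size is $p^{1-o(1)}$, so $r$ and $\gamma$ are unchanged.

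Apply the result to each such block. By Markov's inequality, it succeeds on all but a vanishing fraction of them. Use the identity on the others, and take the direct sum.

Choose disjoint node sets $H_1,H_2$, each of size $h=\lfloor p/\log^3p\rfloor$. Let $H=H_1\cup H_2$, and let $T$ contain the remaining nodes.

*Step 2: synthetic rows.* Put $\kappa=\lceil(1+\eta)NJr/(Jr+\gamma)\rceil$, with $\eta<1$ small enough that $\kappa\le N$. Inside $H_1$, form $\kappa$ disjoint sections of size $g=\lfloor h/\kappa\rfloor=p^{\gamma/2+o(1)}$.

Select one node uniformly from each section. On this common support, give each $\beta_k\in\mathbb R^{H_1}$ independent entries, with random signs and magnitudes uniform on $\sqrt{3/(7\kappa)}\,[1,2]$. Then $1/2\le\|\beta_k\|\le2$ and $\mathbb E\|\beta_k\|^2=1$. Set
$$y_k=X_{k,H_1}^T\beta_k+\varepsilon z_k,\qquad z_k\sim N(0,I_N).$$
Let $\mu$ be the density of $y=(y_k)\in\mathbb R^{JN}$ given the hub data. We claim that
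$$\mathbb E\log\mu(y)\le-\tfrac12JN\log(2\pi e)+o(N).\tag{10}$$

Condition on the $\beta_k$, the $z_k$, and the vectors $u_k=X_{k,H_1}^T\beta_k$. Let $\beta'$ be an independent copy of $\beta$. In the inner product defined by $\Gamma_k$, let $t_k\beta_k$ be the projection of $\beta_k'$ on $\beta_k$, and let $\delta_k$ be the norm of the remainder. Jensen's inequality gives
$$\mathbb E\log\mu(y)\le\mathbb E\log\mathbb E_{\beta'}\prod_kf_k,$$
where $f_k$ is the $N(t_ku_k,(\delta_k^2+\varepsilon^2)I)$ density at $y_k$. Fix a small $\eta'>0$, and split the inner expectation into three cases.

(i) *The two supports agree in more than $(1-\eta/3)\kappa$ sections.* This has probability at most $2^\kappa g^{-(1-\eta/3)\kappa}$. Given the supports, the $\beta'_k$ are independent, with densities at most $(C\sqrt\kappa)^\kappa$.

If $\delta_k\le x\le1$, then $\beta_k'$ lies in a tube covered by $C/x$ balls of radius $Cx$. Thus $\mathbb P(\delta_k\le x)\le C^\kappa x^{\kappa-1}$. A dyadic sum gives $\mathbb E f_k\le C^N\varepsilon^{-(N-\kappa+1)}$. The contribution of this case is at most
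$$C^Ng^{-(1-\eta/3)\kappa}R^{J(N-\kappa+1)/2}\le\exp(-c_\eta N\log p),$$
because $\kappa(Jr+\gamma)\ge(1+\eta)JrN$ and $(1+\eta)(1-\eta/3)>1$.

Outside case (i), $\delta_k^2\ge c\eta$, and so $\prod_kf_k\le C_\eta^N$. Call a node $i$ *heavy* if $|(\Gamma_k\beta_k)_i|>\eta'/\sqrt\kappa$ for some $k$. There are at most $C\kappa/\eta'^2$ heavy nodes.

(ii) *Case (i) fails, and $\beta'$ uses more than $\eta'^2\kappa$ heavy nodes.* By the Chernoff bound, this has probability at most $\{C/(g\eta'^4)\}^{\eta'^2\kappa}$. Its contribution is at most $\exp(-c_{\eta'}N\log p)$.

(iii) *Neither (i) nor (ii) holds.* Treating heavy and other nodes separately, the Cauchy–Schwarz inequality gives $|t_k|\le C\eta'$. The variable $\beta_k^T\Gamma_k\beta_k$ has mean one and variance $O(1/\kappa)$. Hence $\|u_k\|^2/N\to1$ in probability. With probability tending to one, therefore, $\|y_k-t_ku_k\|^2\ge(1-C\eta')N$ throughout this case. Maximizing the normal density over its variance gives
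$$f_k\le\{2\pi e(1-C\eta')\}^{-N/2}.$$

On the exceptional event, the inner expectation is still at most $C_\eta^N$. Since $\eta'$ is arbitrary, (10) follows.

*Step 3: comparison with the observed rows.* Generate synthetic rows independently for the nodes of $T$, and collect them as
$$Y_k=B_k^\circ X_{k,H_1}+\varepsilon Z_k.$$
Given the hub data, let $Q$ be the law of $(Y_k)$ and $P$ the law of $(X_{k,T})$. Suppressing $k$, under $P$ the mean is $\Gamma_{TH}\Gamma_{HH}^{-1}X_H$. The columns are independent, with covariance $\Psi=\Gamma_{TT}-\Gamma_{TH}\Gamma_{HH}^{-1}\Gamma_{HT}$.

Under $Q$ the rows are independent and centered, and $\mathbb EY_kY_k^T=N(1+\varepsilon^2)I$. By (10),
$$
\mathbb E\,\mathrm{KL}(Q\|P)\le o(Np)+\frac N2\sum_k\Big[\log\det\Psi_k+\operatorname{tr}\Psi_k^{-1}\{(1+\varepsilon^2)I+\Gamma_{k,TT}-\Psi_k\}-|T|\Big].
$$
By (A1), each bracket is at most $C(\varepsilon^2p+\|\Gamma_k-I\|_F^2)$. Thus $\mathbb E\,\mathrm{KL}(Q\|P)=o(Np)$.

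*Step 4: exact repair.* Form $\lfloor h/(4N)\rfloor$ disjoint batches of $4N$ nodes in $H_2$. Assign the nodes of $T$ evenly to the batches, so that each batch receives $O(N\log^3p)$ of them. With probability tending to one, for every batch $E$ the singular values of $X_{k,E}$ lie in $[c\sqrt N,C\sqrt N]$.

Replace a row $y\in\mathbb R^N$ assigned to $E$ by the coefficient vector
$$a=X_{k,E}(X_{k,E}^TX_{k,E})^{-1}y+N^{-1/2}\zeta,$$
where $\zeta$ is an independent standard normal vector in the kernel of $X_{k,E}^T$. Then $X_{k,E}^Ta=y$. Doing this to the observed and the synthetic rows yields matrices $A_k$ and $A_k^\circ$ with
$$A_kX_{k,H_2}=X_{k,T},\qquad A_k^\circ X_{k,H_2}=Y_k.$$

Given the hub data, the $4JN|T|$ coefficients of $(A_k)$ are jointly Gaussian, with bounded condition number. The law of $(A_k^\circ)$ has divergence at most $\mathrm{KL}(Q\|P)$ from theirs. By Lemma 3, the two constructions can be coupled so that the $A_k-A_k^\circ$ have $o(Np)$ nonzero entries, with probability tending to one. For $B_k=[B_k^\circ,\ A_k-A_k^\circ]$, we then have
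$$X_{k,T}-B_kX_{k,H}=\varepsilon Z_k.\tag{11}$$

To bound $\|B_k\|$, we need only the marginal laws of $B_k^\circ$, $A_k$ and $A_k^\circ$. The rows of $B_k^\circ$ are independent, with norm at most 2 and second moment at most $2I/h$. The matrix Chernoff inequality (Tropp, 2012) gives $\|B_k^\circ\|^2\le C(p/h+\log p)$ with probability tending to one.

The matrices $A_k$ and $A_k^\circ$ are block diagonal over batches. Given $B_k^\circ$, the columns of $Y_k$ are independent Gaussian vectors, with covariance norm at most $C\|B_k^\circ\|^2+1$. The standard norm bound for Gaussian matrices, applied batch by batch, now gives $\|A_k\|+\|A_k^\circ\|\le C\log^3p$. Hence $\|B_k\|^2\le\nu:=\log^7p$ with probability tending to one.

*Step 5: the precision matrices.* Apply Lemma 4 to $M=B_k^TB_k/\nu$, with $\Pi$ the projection onto the range of $X_{k,H}$. Choose $\ell=O(\log p)$ so that $8\nu4^{-\ell}\le\varepsilon^2$. The resulting $M_k'$ has $O(hN\log^2p)=o(Np)$ nonzero entries. Set
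$$
\widetilde\Omega_k=I+\frac R{40\nu}\begin{pmatrix}I&-B_k\\-B_k^T&\nu M_k'\end{pmatrix}.
$$
The block matrix is positive semidefinite, with norm at most $10\nu$. Thus $I\preceq\widetilde\Omega_k\preceq(R/2)I$, and
$$\log\det\widetilde\Omega_k\ge|T|\log\{R/(40\nu)\}=(1-o(1))p\log R.$$
By (11), with probability tending to one,
$$\operatorname{tr}(S_k\widetilde\Omega_k)\le\operatorname{tr}S_k+R\varepsilon^2\big(c_0^2\|Z_k\|_F^2/N+\operatorname{tr}S_k\big)=O(p).$$
The union of the graphs has at most $\kappa p+o(Np)$ edges. The matrices $\Omega_k=D_k^{1/2}\widetilde\Omega_kD_k^{1/2}$ prove the proposition. □

## D Proof of Theorem 1

We first check that Proposition 1 applies to every minimizer. We then count edges, and finally bound the error and the eigenvalues. Take $C_*\ge\max(4C_0,3C_1+6)$. Work on $\mathcal E$ and on the event of Proposition 1 for the bound $p^r$. Note that (A3) implies $\theta\to0$.

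*Step 1: structure of a minimizer.* This step does not use $r<r^*$. Let $G$ be the graph of saturated edges, and let $V$ be its nodes of degree at least $k_0$. Then $Nv\le Cm$.

We have $\widehat\Omega=\widehat\Omega_{UU}\oplus I$. Indeed, an off-diagonal entry outside $U\times U$ is unsaturated, and its true correlation is zero. If the entry is nonzero, its contribution to the trace and the penalties is therefore strictly positive. By Fischer's inequality, deleting all such entries does not decrease the determinant, and it preserves feasibility. The optimal remaining diagonal entries equal one.

Comparing $\widehat\Omega_k$ with $t\widehat\Omega_k$ as $t\uparrow1$ gives $\operatorname{tr}(\widehat\Gamma_k\widehat\Omega_k)\le p$. The $i$th column $\omega$ of $\widehat\Omega_k$ satisfies $\omega\omega^T\preceq\omega_i\widehat\Omega_k$, so $\omega^T\widehat\Gamma_k\omega\le p\,\omega_i$. Let $u$ be the restriction of $\omega$ to at most $k_0$ coordinates, including $i$. Lemma 1 gives
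$$p^{-1/16}\|u\|\le\sqrt{p\|u\|}+\|\omega-u\|_1.\tag{12}$$
For a node outside $V$, restrict to that node and its neighbors in $G$. Then $\|\omega-u\|_1\le p$, and so $\|u\|\le4p^{9/8}$. All entries outside $V\times V$ are thus at most $4p^{9/8}$.

Proposition 1 therefore applies to $\widetilde\Omega=(D^{-1/2}\widehat\Omega D^{-1/2})_{UU}$. By (A3), the total penalty at $\widehat\Omega$ is at least
$$\{\tau_1m+\tau_2\bar m-o(m)\}\log p/N+2\lambda_0|\widetilde\Omega|_{G^c}.\tag{13}$$

*Step 2: the number of edges.* Compare $\widehat\Omega$ with the feasible matrix $(D^{1/2}\Omega^0D^{1/2})_{UU}\oplus I$. This gives
$$
\{\tau_1m+\tau_2\bar m-o(m)\}\log p\le N\{L(\Omega^0_{UU})-L(\widetilde\Omega)-2\lambda_0|\widetilde\Omega|_{G^c}\}+Cs\log p.\tag{14}
$$
Since $\bar m_1\le m_1\le K\bar m_1$, definition (2) yields $\tau_1m_1+(\tau_2-\gamma)\bar m_1\ge r^*m_1$. Inserting (3) in (14), we obtain
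$$(r^*-r-o(1))m_1+(\tau_1-C_1-o(1))m_2\le Cs+C_1.$$
Thus $m\le C(s+1)$. If $s=0$, then $m$ is bounded, $V$ is empty, and the same inequality forces $m=0$. In that case $U$ is empty and $\widehat\Omega=I$. We may now assume $s\ge1$.

*Step 3: the error.* Apply (3) to $\Omega'=(\widetilde\Omega+\Omega^0_{UU})/2$, with the graph $G\cup G^0$ and the same $V$. Its right side is $O(s\log p)$. Together with (14), this gives
$$
\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}=\tfrac12L(\widetilde\Omega)+\tfrac12L(\Omega^0_{UU})-L(\Omega')\le Cs\log p/N,
$$
where the $\mu_i$ are the eigenvalues of $\Gamma_{UU}\widetilde\Omega$. Each summand is at least $c\min\{1,(\mu_i-1)^2\}$.

The quantity $\sum_i\min\{1,\sigma_i^2(\Delta)\}$ equals $\min_A\{\operatorname{rank}A+\|\Delta-A\|_F^2\}$. It is therefore subadditive up to a factor of two, and it grows by at most a constant factor under multiplication by bounded matrices. Also, $\|(D-I)_{UU}\|_F^2\le|U|\lambda_0^2\le Cs\log p/N$. Part (a) follows.

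*Step 4: the largest eigenvalue.* If $s=o(N^2)$, then $v\le Cm/N\le k_0$. For a node in $V$, use (12) with $u$ the restriction to $V$. Now $\|\omega-u\|_1\le4p^{17/8}$, so $\|u\|\le8p^{35/16}$. It follows that $\|\widehat\Omega_k\|_F\le p^3$.

If $s\log p=o(N)$, the truncation in (a) is inactive. This gives the Frobenius bound, and hence $\lambda_{\max}(\widehat\Omega_k)\le2c_0$.

In both cases, every minimizer under the bound $p^r$ is feasible under each smaller bound in the stated range. The sets of minimizers therefore coincide. □

## E Proof of Theorem 2

Put $\Xi=Kp\log R$. Apply Proposition 2 either to each group separately, or to all $K$ groups together. The resulting penalties are at most $(1+\eta+o(1))\varrho_1\Xi$ and $(1+\eta+o(1))\varrho_K\Xi$, respectively. Since $\eta$ is arbitrary,
$$F(\widehat\Omega)/\Xi\le-1+\varrho+o_P(1).\tag{15}$$

For the converse, define
$$
t=\frac{rm+\gamma\bar m}{rKNp},\qquad u=\frac1\Xi\sum_k\{\log\det\widehat\Omega_k-\operatorname{tr}(\widehat\Gamma_k\widehat\Omega_k)\}.
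$$
The spectral bound gives $u\le1$. Step 1 of Section D applies, and $L(\Omega^0_{UU})$ and $\log\det D_{UU}$ are $O(p)$ on $\mathcal E$. Since $r>\tau_1-2\ge C_1$ and $s=o(Np)$, inequality (3) gives
$$u\le t+o(1+t)+2\lambda_0|\widetilde\Omega|_{G^c}/\Xi.$$
Let $x=m/\bar m\in[1,K]$, with $x=1$ if $m=0$. By (13), the penalty divided by $\Xi$ is at least $t\varrho_x-o(t)+2\lambda_0|\widetilde\Omega|_{G^c}/\Xi$. Hence
$$F(\widehat\Omega)/\Xi\ge-\min(1,t)+t\varrho_x-o(1+t).\tag{16}$$

The function $x\mapsto\varrho_x$ is monotone, so $\varrho_x\ge\varrho$. Because $0<\varrho<1$, the function $-\min(1,t)+t\varrho$ has its unique minimum at $t=1$. Thus (15) and (16) force
$$t\to1,\qquad\varrho_x\to\varrho,\qquad F(\widehat\Omega)/\Xi\to\varrho-1.$$
Using (13) and (15) again gives $u\to1$. The limit of the log determinant follows, since $u\le\sum_k\log\det\widehat\Omega_k/\Xi\le1$.

Finally, the derivative of $\varrho_x$ has the sign of $\gamma\tau_1-\tau_2r$. When this is nonzero, $\varrho_x\to\varrho$ implies $x\to J$. Combined with $t\to1$, this gives the limit of $m/(KNp)$. □
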